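# Deciding Whether a Temporal Specification Has an ω-Regular Solution Determined by the Future

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical analyses of propositional linear-time temporal logic (PTL) replace formulas by auxiliary variables. We study the opposite step. Given a specification with inputs and unknowns, can the unknowns be defined by future-time properties of the inputs so that the specification becomes valid? We prove that this is decidable when the specification and the definitions may be arbitrary ω-regular properties, such as those expressed in Propositional Interval Temporal Logic (PITL). A solution can be computed when one exists. For PTL specifications with PITL solutions, the decision needs at most doubly exponential space. It follows that unifiability and admissibility with parameters are decidable for the linear-time μ-calculus.

The proof reduces the question about infinite time to two conditions on finite intervals. Both are games played with an ordered population of finite but unbounded size. We solve such games using the dual Ramsey theorem.

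## 1 Introduction

Since Pnueli [18] proposed temporal logic for reasoning about programs, auxiliary variables have been among its main tools. Moszkowski [14] organises an analysis of PTL around them. He names subformulas by *dependent variables* and arrives at a low-level *transition configuration*. He then uses PITL to reduce satisfiability in infinite time to the existence of a finite loop. The dependent variables are harmless because the future determines them: a formula can be put back in place of each one.

We ask when this is possible for variables which were not introduced as abbreviations. Divide the variables of a specification into *inputs* and *unknowns*. A *solution* gives each unknown a PITL formula over the inputs so that the specification becomes valid. In modal logic this kind of problem is called unification with parameters.

Here are three examples in infinite time, with input $p$ and unknowns $r,r'$:

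$$\Diamond p\supset\bigl(r\equiv(p\vee\neg{\bigcirc} r)\bigr),\tag{1}$$

$$r\equiv\neg{\bigcirc} r,\tag{2}$$

$$\Box\Diamond(r\vee r')\ \wedge\ \Diamond\Box\bigl(({\bigcirc} r\supset p)\wedge({\bigcirc} r'\supset\neg p)\bigr).\tag{3}$$

Formula (1) is solved by letting $r$ say that the first state satisfying $p$ is at even distance. This can be expressed in PITL but not in PTL (compare Wolper [21]). Formula (2) has a model for every input. It has no solution, since all suffixes of a constant input are equal. Formula (3) even has, for every periodic input, a model with the same period. It has no solution either (Remark 11). Examining loops one at a time is therefore not enough.

**Our main result is that the existence of an ω-regular solution is decidable for every ω-regular specification** (Theorem 27). If time is reversed, a solution becomes a controller which has always been running. The result is thus a counterpart of the Büchi–Landweber theorem [5] for controllers without an initial moment. Such a controller cannot initialise a counter, and it must have been correct throughout an infinite past.

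The proof has two parts. We first show that a solution exists iff finitely many finite-state strategies, called *tokens*, pass certain tests on finite intervals. The tokens have an order of precedence, and no bound on their number is given. We then show that an opponent who can defeat every finite family of tokens can do so while observing very little. He needs only the occupied states, listed in the order of their first occupants. This leaves finitely many opposing strategies, and each can be tested.

### Structure of Presentation

Section 2 discusses related work and Section 3 fixes terminology. Section 4 introduces transition systems and states the finite-time criterion. Sections 5 and 6 prove its two directions. Section 7 gives the decision procedure. Section 8 extends it to arbitrary specifications, and Section 9 treats unification and admissibility. Section 10 concludes.

## 2 Background

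Babenyshev and Rybakov [1] show that linear temporal logic with next and until has most general unifiers in the absence of parameters. Jeřábek [13] studies parameters in transitive modal logics, which have no next operator. Van Gool, Marti and Sweering (see [10]) decide unifiability with parameters when next is the only temporal operator. Their solutions inspect a bounded part of the future, and their specifications impose no liveness. We know of no earlier decision procedure for unification with parameters in a future-time logic of full ω-regular expressiveness.

Fabiański, Skrzypczak and Toruńczyk [8] decide regular uniformisation over bi-infinite words. They also face the lack of a distinguished position, and periodic words and finite dynamical systems appear as obstacles in their work. Their outputs may inspect the whole input. Ours must be chosen without seeing the earlier input, and this is what leads to games. Carton and Michel [6] show that every ω-regular language has some automaton whose runs are determined by the future. We ask whether such runs can be selected in a given automaton.

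Games with unboundedly many tokens are studied by Bertrand et al. [3] and by Hazard and Kuperberg [12]. The objective in [3] depends on the set of occupied states. We need objectives which also depend on an order.

We borrow several techniques. A Ramsey theorem is used to make algorithms order-invariant by Naor and Stockmeyer [16]. Lemma 13 uses the decomposition of a decision process into end components [7]. The induction in Lemma 19 starts from a device of Wilke [20]. Theorem 28 uses projective unifiers in the manner of Ghilardi [9] and of [1].

## 3 Overview of Temporal Equations

An *interval* is a nonempty finite or infinite sequence of valuations. PTL has the operators $\bigcirc$ (strong next) and $\Diamond$, and we also permit until. PITL adds chop and chop-star. We need one fact about it [15]. A set of intervals over finitely many variables is definable in PITL iff its finite members form a regular language and its infinite members form an ω-regular language.

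**Definition 1 (Solution of a Formula).** Let $X$ be a PTL formula with unknowns $r_1,\dots,r_k$. A *solution* consists of PITL formulas $B_1,\dots,B_k$ over the inputs such that $X[B_1/r_1,\dots,B_k/r_k]$ is valid.

Time is infinite until Section 8. Let $\Sigma$ be a finite input alphabet. For a word $w=a_0a_1\cdots$, let $w^i$ be the suffix $a_ia_{i+1}\cdots$. A statement holds at *late* positions if it holds at all sufficiently large ones.

**Definition 2 (Definable Labelling).** A function $f$ from $\Sigma^\omega$ to a finite set is a *definable labelling* if the inverse image of each value is ω-regular. It gives position $i$ of $w$ the label $f(w^i)$.

By Büchi's theorem [4], a labelling is definable if the label of $i$ is described in monadic second-order logic (MSO) using only positions $\geq i$. The description may mention other definable labellings. All labellings constructed in Section 6 are of this kind.

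We also use recognition by semigroups [17]. For each definable $f$ there is a morphism $\eta$ from $\Sigma^+$ to a finite semigroup such that

$$\eta(u_i)=\eta(v_i)\text{ for all }i\quad\Longrightarrow\quad f(u_0u_1\cdots)=f(v_0v_1\cdots).\tag{4}$$

## 4 Transition Systems and Tokens

The following low-level objects play the role of the transition configurations of [14]. Their arrows point against the direction of time.

**Definition 3 (Transition System).** A *transition system* has a set $Q$ of $n$ states, a relation $\to_a$ on $Q$ for each $a\in\Sigma$, and sets $G_1,\dots,G_m\subseteq Q$, where $m\ge1$. A *run* on $w$ is a sequence $q_0q_1\cdots$ with $q_{i+1}\to_{a_i}q_i$ for all $i$. It is *fair* if it visits every $G_k$ infinitely often. A *solution* is a definable labelling with values in $Q$ which labels every word with a fair run.

Call a set of states *closed* if each member has, for every letter $a$, a $\to_a$-successor in the set. The members of the greatest closed set are the *safe* states. The values of a solution form a closed set, since $f(w)\to_a f(aw)$. We may therefore delete all unsafe states. If nothing remains, there is no solution.

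Until Section 8 we assume that $Q$ is nonempty and all states are safe. We fix a *default* successor for each state and letter.

**Lemma 4.** *Suppose a definable labelling gives, on every word, a fair run from some position onwards. Then the system has a solution.*

*Proof.* For a position $i$, let $j\ge i$ be least such that the labels from $j$ onwards form a run. Start with the label at $j$ and apply default successors down to $i$. The resulting state depends only on $w^i$ and is described in MSO. These states form a run which agrees with the old labels at late positions. ∎

**Definition 5 (Machines and Tokens).** A *machine* is a finite set $F$ with a map $s\mapsto as$ for each letter $a$ and a map $\lambda\colon F\to Q$, such that $\lambda(s)\to_a\lambda(as)$. Its elements are *tokens*, and $\lambda(s)$ is the *state* of $s$. Words act from right to left, so $(uv)s=u(vs)$. Put

$$\mathrm{vis}(u,s)=\{k:\lambda(u's)\in G_k\text{ for some nonempty suffix }u'\text{ of }u\}.$$

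Observe that $\mathrm{vis}(uv,s)=\mathrm{vis}(u,vs)\cup\mathrm{vis}(v,s)$. Finitely many tokens can always be placed in one machine by taking a disjoint union.

### 4.1 Two Conditions on Finite Time

The first condition is a uniform version of the finite loop in [14].

**Definition 6 (Loop Cover).** A *loop cover* is a finite set of tokens such that, for every $u\in\Sigma^+$, some member $s$ has $\lambda(us)=\lambda(s)$ and $\mathrm{vis}(u,s)=\{1,\dots,m\}$.

The second condition concerns inputs made by concatenating several words. On such inputs, certain numerical functions of the state might be unable to rise. Once they are constant, a run might have to miss some $G_k$. Alternatively it might have to keep count of something, which it cannot do without a starting point. An obstruction records a claim that this happens, and tokens are used to test the claim.

**Definition 7 (Obstructions and Trials).** An *obstruction* consists of

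- functions $\varphi_1,\dots,\varphi_n\colon Q\to\{1,\dots,n\}$,
- an equivalence $\sim$ on $Q$, whose classes we write $[q]$, and
- a function $\nu\colon Q/{\sim}\to\{0,1,\dots,m\}$.

A *trial* is a pair $(u,g)$, where $u\in\Sigma^+$ and $g$ is a permutation of $Q/{\sim}$.

Give a token $s$ a *level* $j\in\{1,\dots,n+1\}$, and put $q=\lambda(s)$ and $q'=\lambda(us)$. The token is *spoiled* by the trial if $\varphi_l(q')\ne\varphi_l(q)$ for some $l<j$. If it is not spoiled, it *objects* to the trial in these cases:

- $j\le n$ and $\varphi_j(q')>\varphi_j(q)$;
- $j=n+1$, and either $[q']\ne g[q]$ or $\nu[q]\in\mathrm{vis}(u,s)$.

Otherwise it is *silent*.

**Definition 8 (Refutation).** A *refutation* of an obstruction is a finite sequence of tokens with levels which satisfies (R1) and (R2) below. A trial *survives* if every token in the sequence is silent on it.

- **(R1)** On every trial which does not survive, the first token which is not silent objects.
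- **(R2)** Either no trial survives, or some class $c$ with $\nu(c)=0$ is fixed by the permutations of all surviving trials.

The order matters because a token may be spoiled only by trials which earlier tokens have already excluded.

**Theorem 9 (Reduction to Finite Time).** *For a nonempty transition system whose states are all safe, the following are equivalent:*

*(a) The system has a solution.*

*(b) It has a loop cover, and every obstruction has a refutation.*

The two directions are proved in Sections 5 and 6.

## 5 Necessity of the Conditions

Let $f$ be a definable labelling. For $w\in\Sigma^\omega$, let $t_w$ be the function $u\mapsto f(uw)$ on $\Sigma^*$. There are finitely many such functions. Indeed, Ramsey's theorem gives a factorisation $w=u_0u_1\cdots$ with $\eta(u_i)=\eta(u_1)$ for all $i\geq1$. By (4), the pair $\eta(u_0),\eta(u_1)$ determines $t_w$.

**Lemma 10.** *For every nonempty $U\subseteq\Sigma^+$ there is $z\in U^+$ such that $t_{(zvz)^\omega}=t_{z^\omega}$ for all $v\in U^*$.*

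*Proof.* Choose $z$ so that $\eta(z)$ is an idempotent in the minimal ideal of the finite semigroup $\eta(U^+)$. Then $\eta(zvz)$ lies in a group with identity $\eta(z)$. Some positive power of it equals $\eta(z)$, and (4) applies. ∎

**Remark 11.** Suppose formula (3) had a solution $f$, and apply the lemma with $U=\Sigma$. Then $f$ makes $r$ or $r'$ true on some suffix $uz^\omega$ of $z^\omega$. Choose a letter $a$ which contradicts this claim about the preceding value of $p$. On $(zauz)^\omega$ the same claim is made and contradicted infinitely often. So (3) has no solution.

**Lemma 12.** *A system with a solution has a loop cover, and every obstruction has a refutation.*

*Proof.* Let $f$ be a solution. The functions $t_w$ form a machine, with $at_w=t_{aw}$ and $\lambda(t_w)=f(w)$. A word $u$ fixes $t_{u^\omega}$. The run on $u^\omega$ is periodic and fair, so $\mathrm{vis}(u,t_{u^\omega})=\{1,\dots,m\}$. Hence the machine is a loop cover.

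Now fix an obstruction. We build a sequence of tokens from this machine, starting with the empty sequence. At each stage let $K$ be the set of surviving trials. If some token with a level is spoiled by no trial in $K$ and objects to some trial in $K$, append it. No token is appended twice with the same level, so the process stops. The resulting sequence satisfies (R1).

Suppose (R2) fails. Then the final set $K$ is nonempty, and each class $c$ with $\nu(c)=0$ is moved by some trial in $K$. Let $U$ be the set of words occurring in $K$. Take $z$ from Lemma 10 and put $d=t_{z^\omega}$. Both $z$ and $zvz$ fix $d$, so

$$zvd=d\quad\text{for all }v\in U^*.\tag{5}$$

The set $D=U^*d$ is therefore closed and strongly connected under the action of $U$.

Each $\varphi_j$ is constant on $\lambda(D)$, by induction on $j$. If the earlier functions are constant, tokens of $D$ with level $j$ are spoiled by no trial in $K$. Since the process has stopped, they object to none. So $\varphi_j$ never rises under the action of $U$ on $D$, and strong connectivity makes it constant.

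It follows that tokens of $D$ with level $n+1$ are also silent on $K$. Thus for $s\in D$ and $(u,g)\in K$,

$$[\lambda(us)]=g[\lambda(s)]\qquad\text{and}\qquad\nu[\lambda(s)]\notin\mathrm{vis}(u,s).\tag{6}$$

Put $c=[\lambda(d)]$. Factor $z$ into words of trials in $K$, and let $g_z$ be the product of their permutations. By (5) and (6), $g_zgc=c=g_zc$ for each $(u,g)\in K$. So all these permutations $g$ fix $c$. Hence $\nu(c)\ne0$, and all tokens of $D$ have states in $c$. Now (6) gives $\nu(c)\notin\mathrm{vis}(z,d)$. This contradicts $\mathrm{vis}(z,d)=\{1,\dots,m\}$. ∎

## 6 Construction of Solutions

Assume condition (b) of Theorem 9. Fix a machine $F$ containing a loop cover and a refutation of each of the finitely many obstructions.

Identify nonempty words $u,v$ when $us=vs$ and $\mathrm{vis}(u,s)=\mathrm{vis}(v,s)$ for all $s\in F$. The quotient of $\Sigma^+$ is a finite semigroup $M$. The image of a word in $M$ is its *value*. We use the notation $xs$ and $\mathrm{vis}(x,s)$ also for $x\in M$.

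### 6.1 Consequences of the Refutations

In this subsection, $H$ is a nonempty subsemigroup of $M$ such that $xH=H$ for all $x\in H$. Each element of $H$ is then a left factor of every other one. So the set $Y=xF$ is the same for all $x\in H$. Every $x\in H$ maps $Y$ onto itself, and hence $H$ acts on $Y$ as a group of permutations.

For $C\subseteq Q$ put

$$S_C=\{s\in F:\lambda(s)\in C\text{ and }\lambda(xs)\in C\text{ for all }x\in H\}.$$

If $s\in S_C$ and $x\in H$, then $xs\in Y\cap S_C$.

**Lemma 13.** *There is a nonempty $C\subseteq Q$ with the following properties:*

*(a) Every state of $C$ is reachable from every state of $C$ by a nonempty path of edges $\lambda(s)\to\lambda(xs)$, where $s\in S_C$ and $x\in H$.*

*(b) Every $k\in\{1,\dots,m\}$ belongs to $\mathrm{vis}(x,s)$ for some $s\in S_C$ and $x\in H$.*

*(c) Let $\approx$ be an equivalence on $C$ such that $\lambda(s)\approx\lambda(s')$ implies $\lambda(xs)\approx\lambda(xs')$ for all $s,s'\in S_C$ and $x\in H$. Then $\approx$ has only one class.*

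Note that (a) implies $\lambda(Y\cap S_C)=C$.

*Proof.* We define $\varphi_1,\dots,\varphi_n$ in turn. Call $s$ *$j$-stable* if $\varphi_l(\lambda(xs))=\varphi_l(\lambda(s))$ for all $l<j$ and $x\in H$. Let $D_j$ be the graph on $Q$ with edges $\lambda(s)\to\lambda(xs)$ for $j$-stable $s$ and $x\in H$. Choose $\varphi_j$ so that its level sets are the strongly connected components of $D_j$ and it never rises along an edge.

The partitions into components become finer as $j$ grows, and each partition determines the next. So $D_n$ and $D_{n+1}$ have the same components. For such a component $C$, the $(n+1)$-stable tokens with states in $C$ are exactly those of $S_C$. Hence either $S_C$ is empty or (a) holds.

Suppose no component has all three properties. We define $\sim$, $\nu$ and permutations $g_x$, for $x\in H$, separately on each component $C$.

- Suppose (b) fails for some $k$, as it does when $S_C$ is empty. Make $C$ a single class, fixed by all $g_x$, with $\nu(C)=k$.
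- Otherwise (a) holds and (c) fails. On $C$ let $\sim$ be a counterexample to (c), and let $\nu$ be $0$. Put $g_x[\lambda(s)]=[\lambda(xs)]$ for $s\in S_C$. This is well defined. It is onto because $x$ permutes $Y\cap S_C$, so it is a permutation. By (a), no class is fixed by all $g_x$.

Consider the refutation of this obstruction which lies in $F$. Let $K$ consist of the trials $(u,g_x)$ where $u$ has value $x\in H$. A token of level $j$ which is spoiled by no trial in $K$ is $j$-stable. By construction it then objects to no trial in $K$.

Suppose some token in the refutation is not silent throughout $K$, and take the first such token. By (R1), it objects to every trial in $K$ on which it is not silent. So it objects somewhere in $K$ and is never spoiled there, which we have just excluded.

Hence all trials in $K$ survive. But $K$ is nonempty, and every class $c$ with $\nu(c)=0$ is moved by one of its trials. This contradicts (R2). ∎

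### 6.2 Schedules

We divide the infinite words into finitely many kinds and treat them separately.

**Definition 14 (Settled Sets).** A *tail set* is an ω-regular set of words in which membership is unaffected by adding or deleting a finite prefix. It is *settled* if some definable labelling gives, on each of its words, a fair run from some position onwards.

A tail set contained in a finite union of settled tail sets is settled. On each word we simply use the labelling for the first set containing it. By Lemma 4, our goal is to settle $\Sigma^\omega$.

**Definition 15 (Schedules).** A *schedule* $Z$ is a two-valued definable labelling, regarded as a set of positions in each word. A *thinning* of $Z$ is a schedule contained in $Z$.

Suppose $Z$ is infinite on $w$. Consecutive positions $i<j$ of $Z$ delimit a *block* $a_i\cdots a_{j-1}$, with *left end* $i$ and *right end* $j$. A value *recurs* if infinitely many blocks have it. The *semigroup of $Z$* on $w$ is the subsemigroup of $M$ generated by the recurring values. If only one value recurs, $Z$ is *uniform* on $w$.

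All late blocks have recurring values. So the semigroup of an infinite thinning is contained in that of $Z$.

For $c\in M$, let $Z_c$ consist of the left ends of those blocks which have value $c$ and whose right neighbour has another value. This is a thinning of $Z$. Suppose $c$ recurs and $Z$ is not uniform. Then $Z_c$ is infinite. Each of its blocks consists of at least two $Z$-blocks, and the first of these has value $c$. We call the passage to $Z_c$ *doubling* when $c$ is the least recurring value in a fixed ordering of $M$.

**Lemma 16.** *For each schedule $Z$, the words on which $Z$ is infinite and uniform form a settled tail set.*

*Proof.* Let $x$ be the recurring value. The loop cover contains a token $s$ with $\lambda(xs)=\lambda(s)$ and $\mathrm{vis}(x,s)=\{1,\dots,m\}$. Fix one such token for each $x$. Label position $i$ with $\lambda(a_i\cdots a_{j-1}s)$, where $j$ is the first position of $Z$ after $i$. Late positions of $Z$ receive the label $\lambda(s)$, so the pieces join into a fair run. ∎

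### 6.3 Threads

Fix a schedule $Z$. At its positions a run may change from one token to another with the same state.

**Definition 17 (Threads).** A *switch* is a map $\rho\colon F\to F$ with $\lambda(\rho(s))=\lambda(s)$ for all $s$. A *$\rho$-thread* on $w$ is a sequence of tokens $e_0e_1\cdots$ such that

$$e_i=\begin{cases}a_i\,\rho(e_{i+1})&\text{if }i+1\in Z,\\ a_i\,e_{i+1}&\text{otherwise.}\end{cases}$$

Threads for the identity switch are *base threads*. Two threads *meet* at $i$ if their tokens there have the same state. *Linkage* is the equivalence generated by meeting infinitely often.

The states along a thread form a run. Two $\rho$-threads which agree at a position also agree at all smaller positions. So there are at most $|F|$ of them. We regard the switch as part of a thread and let $N$ bound the total number of threads.

At late positions $i$, different threads have different *names* $(\rho,e_i)$, and any two threads which meet are linked. Threads on a suffix of $w$ extend uniquely to $w$. Definable labellings may therefore be described by quantifying over threads.

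**Lemma 18.** *Let $Y'\subseteq F$. The words with the following properties form a settled tail set:*

*(a) $Z$ is infinite, and some base thread is in $Y'$ at all late positions of $Z$.*

*(b) All such base threads belong to one linkage class $\Omega$.*

*(c) For each $k$, some thread in $\Omega$ visits $G_k$ infinitely often.*

*Proof.* An *event* is either a meeting of two specified threads or a visit of a specified thread to a specified $G_k$. There are at most $N^2+mN$ events. An event is *recurrent* if it happens infinitely often. We first find a thinning whose late blocks contain all recurrent events. Threads continue to refer to $Z$.

Start with $Z$ and repeat the following step.

- If all late blocks contain the same recurrent events, they contain all of them. Leave the schedule unchanged.
- Otherwise keep the left ends of those blocks whose set of recurrent events differs from that of their right neighbour. Then double.

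In the second case, every new block contains two old blocks with different sets of events. So the lower limit of the number of recurrent events per block rises. After $N^2+mN$ steps, every late block contains all recurrent events.

Put $R=(m+1)N$ and double $R$ more times, obtaining a schedule $Z^*$. Each late block of $Z^*$ has at least $R$ consecutive parts, each containing all recurrent events. A doubling is impossible only when the current schedule is uniform. We use a fixed finite sequence of schedules, so Lemma 16 settles the words on which this happens.

On the other words, let the *leader* at a position of $Z^*$ be the thread of $\Omega$ with the least name there. Let $i<j<j'$ be late consecutive positions of $Z^*$. By (b) and (c), there is a *route* of at most $R$ recurrent events from the leader at $j'$ to the leader at $j$. Each event on the route involves the current thread, a meeting changes the current thread, and a visit to each $G_k$ is included. Choose the least such route, using the names at $j$.

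Label the positions $j-1,\dots,i$ in that order. Start on the leader at $j'$, follow the current thread, and wait for the events of the route in turn. The $R$ parts suffice to complete the route. So position $i$ is reached on the leader at $j$, which is where the route for the next block to the left starts.

The labels thus form a fair run at late positions. The route has bounded length and depends only on $w^j$, and executing it requires no earlier input. Hence the labelling is definable. Wherever the description does not apply, use a fixed state. ∎

### 6.4 The Main Induction

It remains to connect Lemmas 13 and 18. Lemma 13 concerns arbitrary products of block values, which need not occur in a given word. The next proof shows that whenever a needed pattern is missing, some thinning has a smaller semigroup.

**Lemma 19.** *For every schedule $Z$ and nonempty subsemigroup $H$ of $M$, the words on which $Z$ is infinite and has semigroup $H$ form a settled tail set.*

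*Proof.* We use induction on $|H|$, for all schedules at once.

The argument below uses finitely many thinnings of $Z$. They are indexed by elements of $M$, subsets of $F$ and $F^2$, switches and tokens, and their definitions do not depend on the word. The words on which one of them is infinite with a semigroup smaller than $H$ are settled by induction. Those on which $Z$ is uniform are settled by Lemma 16. Fix a word $w$ of neither kind. Then:

> (†) Each of our thinnings which is infinite on $w$ has semigroup $H$.

We show that $w$ satisfies the conditions of Lemma 18 for a set $Y'$ depending only on $H$.

*Step 1: The form of $H$.* If $c$ recurs, the semigroup of $Z_c$ is contained in $cH$. So $cH=H$ by (†). The recurring values generate $H$, and hence $xH=H$ for all $x\in H$.

Take $Y$ and $C$ from §6.1. Put $S=S_C$ and $Y'=Y\cap S$. Late blocks permute $Y$. So at each late position of $Z$, the base threads correspond bijectively to the tokens of $Y$. Each base thread stays in one $H$-orbit at these positions, and $Y'$ is a union of orbits.

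*Step 2: Blocks next to a thinning.* Let $Z'$ be one of our infinite thinnings and let $x\in H$. We claim that there is $\tilde x\in H$ such that

- $x=z\tilde x$, where $z$ is in $H$ or is absent, and
- infinitely many positions of $Z'$ are right ends of $Z$-blocks of value $\tilde x$.

By (†), $x$ is a product of values recurring for $Z'$. Its rightmost factor is the value of infinitely many $Z'$-blocks. Infinitely many of these end in $Z$-blocks with a common value, which we take as $\tilde x$.

*Step 3: Invariance.* Consider either of the following objects:

- for a given $y\in Y$, the set of base threads which are at $y$ at only finitely many positions of $Z$;
- the linkage relation on base threads.

The *trace* of the object at a position is the set of tokens, or pairs of tokens, which its members occupy there. The trace is a definable labelling. Let $T$ be a trace occurring at infinitely many positions of $Z$, and thin $Z$ to those positions. The late blocks of this thinning map $T$ onto itself. By (†), so does every element of $H$. Consequently the trace is $T$ at all late positions of $Z$.

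For the first object, $T$ omits $y$ and therefore omits its whole orbit. Thus *every base thread visits every token of its orbit at infinitely many positions of $Z$*.

For the second object, $T$ is an $H$-invariant equivalence on $Y$. We denote it by $\approx$.

*Step 4: Steering.* Let $s\in S$ and $x\in H$. We claim that there are a thread and a factorisation $x=z\tilde x$, as in Step 2, with the following property. At infinitely many positions of $Z$, the thread switches to $s$ and then reads a block of value $\tilde x$.

Draw an edge from an orbit $O\subseteq Y'$ to an orbit $O'$ if there are $y\in O$, $s'\in S$ and $x'\in H$ with $\lambda(s')=\lambda(y)$ and $x's'\in O'$. Choose $y_0\in Y'$ with $\lambda(y_0)=\lambda(s)$, and let $O_0$ be its orbit. Every orbit in $Y'$ has a path to $O_0$. Indeed, Lemma 13(a) leads to an orbit containing a token with state $\lambda(y_0)$, and we can then take $s'=y_0$.

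For each $O\ne O_0$, choose witnesses $(y_O,s_O,x_O)$ for an edge to an orbit nearer to $O_0$. For $O_0$ itself, take $(y_0,s,x)$. Let the switch $\rho$ send each $y_O$ to $s_O$ and fix all other tokens.

Let $\Theta$ be the set of $\rho$-threads which are in $Y'$ at all late positions of $Z$. Applying $\rho$ and then a late block maps $Y'$ into itself. So $\Theta$ is nonempty by König's lemma. Among the orbits which some thread of $\Theta$ visits at infinitely many positions of $Z$, let $O$ be nearest to $O_0$.

Such a thread is at $y_O$ at infinitely many positions of $Z$. Otherwise it could not leave $O$ across any late block. It would then stay in $O$ without switching, and would agree at late positions with a base thread avoiding $y_O$. This contradicts Step 3.

So the positions of $Z$ at which some thread of $\Theta$ is at $y_O$ form an infinite thinning. Apply Step 2 to this thinning and $x_O$, obtaining $\tilde x$. As $\Theta$ is finite, one of its threads infinitely often switches to $s_O$ and reads a block of value $\tilde x$. It arrives at $\tilde xs_O$, which lies in the orbit of $x_Os_O$. The choice of $O$ forces $O=O_0$, and the claim follows.

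*Step 5: Linkage.* Tokens of $Y'$ with the same state are related by $\approx$, since their base threads meet at late positions. So $\approx$ induces an equivalence on $C$.

Let $s\in S$ and $x\in H$, and take $y\in Y'$ with $\lambda(y)=\lambda(s)$. Consider the thread from Step 4 and one of its late blocks of value $\tilde x$. At the right end it meets the base thread at $y$, which continues to $\tilde xy$. At the left end it meets the base thread at $\tilde xs$. Hence $\tilde xs\approx\tilde xy$, and invariance gives $xs\approx xy$.

Now suppose $s,s'\in S$ have equivalent states, and take corresponding $y,y'\in Y'$. Then

$$xs\approx xy\approx xy'\approx xs'.$$

By Lemma 13(c), the equivalence on $C$ has one class. So all base threads in $Y'$ lie in one linkage class $\Omega$. This class also contains the threads from Step 4.

*Step 6: Fairness.* Given $k$, Lemma 13(b) provides $s\in S$ and $x\in H$ with $k\in\mathrm{vis}(x,s)$. Take the thread and the factorisation $x=z\tilde x$ from Step 4. If $k\in\mathrm{vis}(\tilde x,s)$, that thread visits $G_k$ infinitely often.

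Otherwise $z$ is present and $k\in\mathrm{vis}(z,\tilde xs)$. Factor $z$ into recurring values. This gives a recurring $c$ and a token $y\in Y'$ with $k\in\mathrm{vis}(c,y)$. Every late block of value $c$ is entered at $y$ by some base thread. So one of the base threads in $Y'$ visits $G_k$ infinitely often.

All conditions of Lemma 18 now hold for $w$. ∎

*Proof of Theorem 9.* Lemma 12 shows that (a) implies (b). Conversely, apply Lemma 19 to the schedule containing all positions and to each nonempty subsemigroup of $M$. This settles $\Sigma^\omega$, and Lemma 4 gives a solution. ∎

## 7 A Decision Procedure

Theorem 9 gives no bound on the number of tokens. We now decide its conditions by means of a game.

The *list* of a finite sequence is obtained by retaining only the first occurrence of each entry. For example, the list of $q,p,q,r,p$ is $q,p,r$.

**Definition 20 (Ordered Population Game).** Such a game has a finite set $P$ of *places*, with relations $\to_a$ giving each place a successor for each letter. It also has a set of *initial* places and a set of *bad* lists. A *configuration* is a nonempty finite sequence of places.

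Eve starts by choosing a configuration of initial places, of any length. In each round Adam chooses a letter $a$, and Eve replaces every entry by a $\to_a$-successor. Adam wins if a configuration with a bad list occurs. Otherwise Eve wins.

### 7.1 Strategies Depending Only on Lists

A *list strategy* for Adam is a function from lists to letters.

We use the dual Ramsey theorem of Graham and Rothschild [11]. For all $j\le k$ and $r$ there is $N$ with the following property. Whenever the partitions of $\{1,\dots,N\}$ into $j$ parts are coloured with $r$ colours, some partition into $k$ parts has all its $j$-part coarsenings of one colour. Repeated application gives this simultaneously for finitely many values of $j$.

**Lemma 21.** *If Eve has no winning strategy, then some list strategy wins every play for Adam, whatever the length of the configuration.*

*Proof.* For each length $N$ the game is a finite reachability game. So Adam has a positional strategy $\sigma_N\colon P^N\to\Sigma$ which wins from all initial configurations.

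Number the parts of every partition in the order of their least elements. A partition of $\{1,\dots,N\}$ into $j\le|P|$ parts and a list $p_1,\dots,p_j$ determine a configuration, by putting part $i$ on $p_i$. Colour the partition by the function which sends each such list to the letter chosen by $\sigma_N$. The number of colours is independent of $N$.

Fix $k\geq|P|$. For large $N$, there is a partition into $k$ parts whose $j$-part coarsenings have one colour for each $j\le|P|$. Let $\pi\colon\{1,\dots,N\}\to\{1,\dots,k\}$ give the numbers of its parts.

For $\gamma\in P^k$, the configurations $\gamma$ and $\gamma\circ\pi$ have the same list. The equal entries of $\gamma\circ\pi$ define a coarsening of our partition. Hence $\sigma_N(\gamma\circ\pi)$ depends only on the list of $\gamma$, and this defines a list strategy.

Any play with $k$ entries which follows this list strategy becomes, by composition with $\pi$, a play following $\sigma_N$. So Adam wins it. He also wins with fewer entries, since repeating the last entry changes no list.

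There are finitely many list strategies. One of them works for infinitely many $k$, and therefore for all $k$. ∎

### 7.2 Testing a List Strategy

Fix a list strategy $\sigma$. We describe a round by the list of the transitions used in it.

**Definition 22 (Steps and Circuits).** A *step* from a list $\ell$ to a list $\ell'$ is a sequence of distinct pairs $(p,p')$ with $p\to_{\sigma(\ell)}p'$. Its first components must have list $\ell$, and its second components must have list $\ell'$.

A *circuit* is a cyclic sequence of consecutive steps $\varepsilon_0,\dots,\varepsilon_{T-1}$, where $T\geq1$. Its graph has vertices $(t,p)$, with $t$ taken modulo $T$. The $i$-th pair $(p,p')$ of $\varepsilon_t$ gives an edge from $(t,p)$ to $(t+1,p')$, with *layer* $t$ and *index* $i$.

A *cut* is a choice of numbers $0\le b_t\le|\varepsilon_t|$ with $b_t<|\varepsilon_t|$ for some $t$. An edge in layer $t$ is *admitted* if its index is at most $b_t+1$. It is *new* if its index equals $b_t+1$. The circuit is *viable* if, for every cut, some closed walk of admitted edges contains a new edge.

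**Lemma 23.** *The following are equivalent:*

*(a) Some infinite play following $\sigma$ avoids bad lists.*

*(b) A finite sequence of steps leads from a list of initial places to a viable circuit, and neither the sequence nor the circuit contains a bad list.*

*Proof.* $(a)\Rightarrow(b)$: Some configuration repeats. The rounds between two occurrences give a circuit, in which every entry traces a closed walk.

Given a cut, take the first entry which uses, in some layer $t$, an edge with index greater than $b_t$. In every layer $t$, the earlier entries use only indices at most $b_t$. Indices are assigned by first occurrence, so the chosen entry uses an index at most $b_t+1$. Its walk consists of admitted edges and contains a new one.

$(b)\Rightarrow(a)$: We first realise the infinite repetition of the circuit. Start with no entries and all $b_t=0$. We maintain that, in rounds congruent to $t$, the list of transitions used consists of the first $b_t$ pairs of $\varepsilon_t$.

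While the numbers $b_t$ form a cut, take a closed walk supplied by viability. Append one entry for each of its passages through layer $0$, and let that entry follow the walk forever. In each round congruent to $t$, these entries together use exactly the walk's edges in layer $t$. Increase $b_t$ by one in each layer where the walk has a new edge. The invariant is preserved, and the process ends with every step realised.

Next we prefix the finite sequence, one step at a time. Suppose a play starts with list $\ell'$, and $\varepsilon$ is a step to $\ell'$. Assign each entry the first pair of $\varepsilon$ which ends at its place. These pairs then occur in the correct relative order.

Supply the other pairs of $\varepsilon$ in increasing order of index. For the $i$-th pair $(p,p')$, insert an entry immediately after the first entry using pair $i-1$. After this round it copies the first entry at $p'$. That entry precedes it, so no later list changes. The new round has step $\varepsilon$, as required. ∎

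**Theorem 24.** *Whether Eve wins an ordered population game is decidable in space $2^{O(|P|^2)}\cdot|\Sigma|^{O(1)}$.*

*Proof.* By Lemma 21, Eve wins iff every list strategy satisfies Lemma 23(b). We enumerate the list strategies.

A nondeterministic automaton with $2^{O(|P|^2)}$ states recognises the circuits which are not viable. It reads the steps and guesses a cut. It computes the relation $E$ on $P$ given by admitted paths through all $T$ layers. It also computes the subrelation $E'$ given by paths containing a new edge. It accepts if there is no $(p,p')\in E'$ with $(p',p)\in E^*$.

To test Lemma 23(b), guess the steps one at a time and apply the subset construction to this automaton along the circuit. Savitch's theorem gives the deterministic bound. ∎

### 7.3 Testing the Two Conditions

**Theorem 25.** *Whether a transition system has a solution is decidable in space exponential in a polynomial of $n$, $2^m$ and $|\Sigma|$. A solution can be computed when one exists.*

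*Proof.* Delete the unsafe states and apply Theorem 9.

We use games with an initial place $(j,q)$ for each level $j$ and state $q$. The other places are tuples $(j,q,q',V)$. They also record the current state $q'$ and the set $V$ of indices of the $G_k$ visited after the start. Moves follow the transition system, and Adam spells out a word from right to left. Lists of initial places are not bad. There are $O(n^3\,2^m)$ places.

A nonempty finite sequence of tokens with levels gives Eve a strategy. Conversely, if she wins with some number of entries, she has a positional winning strategy in that finite safety game. The pairs consisting of a reachable configuration and the number of an entry then form a machine. So she wins iff some finite sequence of tokens wins for her.

For a loop cover, declare a list of non-initial places bad if it contains no place of the form $(j,q,q,\{1,\dots,m\})$.

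For a refutation, enumerate the obstructions and the alternatives in (R2), including the choice of $c$. The empty sequence is tested directly. Given $g$, a token's place determines whether it is spoiled, objects or is silent. So the list determines the behaviour of the first token which is not silent. Declare a list bad if some $g$ violates (R1) or the chosen alternative of (R2).

Theorem 24 decides each game within the stated bound. If a solution exists, enumerate definable labellings and test each using the decidability of MSO until one is found. ∎

## 8 Dealing with Arbitrary Specifications

For PTL we use one dependent variable for each subformula, following the invariants of [14]. Finite time is easily included.

**Theorem 26.** *Whether a PTL formula has a PITL solution is decidable in doubly exponential space. Validity may be taken over infinite intervals or over all intervals.*

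*Proof.* Let $\Sigma$ be the set of valuations of the inputs of $X$. The states are the truth assignments to subformulas which respect the Boolean connectives and make $X$ true. Put $\beta\to_a\alpha$ when $\alpha$ agrees with $a$ on the inputs and the following hold for the relevant subformulas:

$$\begin{aligned}\alpha({\bigcirc} X')&=\beta(X'),\\ \alpha(\Diamond X')&=\alpha(X')\vee\beta(\Diamond X'),\\ \alpha(X''\,\mathcal U\,X')&=\alpha(X')\vee\bigl(\alpha(X'')\wedge\beta(X''\,\mathcal U\,X')\bigr).\end{aligned}$$

For each subformula $\Diamond X'$ or $X''\,\mathcal U\,X'$, take as a set $G_k$ the states where it is false or $X'$ is true. Also include the set of all states, so that $m\geq1$.

By induction on subformulas, the fair runs are exactly the truthful labellings of infinite intervals satisfying $\Box X$. A solution of $X$ gives a solution of this system by evaluating the substituted subformulas. Conversely, the values of the unknowns in a solution of the system are ω-regular, and hence expressible in PITL. The numbers $n$, $2^m$ and $|\Sigma|$ are all $2^{O(|X|)}$, so Theorem 25 gives the bound.

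PITL can distinguish finite from infinite intervals, so finite time can be treated separately. Call a state *final* if it satisfies the displayed equations with every value of $\beta$ replaced by false. A solution for finite time exists iff each letter agrees with some safe final state.

This condition is necessary because the states which a solution assigns to finite intervals form a closed set. It is sufficient because we can start with such a final state and use default successors backwards. The resulting labelling is regular. ∎

We now reach the main result.

**Theorem 27.** *Let $\Sigma,\Gamma$ be finite alphabets, and let $X\subseteq(\Sigma\times\Gamma)^\omega$ be given by a Büchi automaton. It is decidable whether there is a definable labelling $f\colon\Sigma^\omega\to\Gamma$ such that*

$$(a_0,f(w^0))\,(a_1,f(w^1))\cdots\in X\qquad\text{for every }w=a_0a_1\cdots.$$

*If there is, one can be computed.*

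*Proof.* We use the theorem of Carton and Michel [6]. It effectively provides a Büchi automaton for $X$ in which every word labels exactly one *final path*. A final path may start anywhere and must visit accepting states infinitely often. The word belongs to $X$ iff this path starts in an initial state.

Form a transition system whose states are the pairs $(e,b)$, where $e$ is an initial state and $b\in\Gamma$. Put $(e',b')\to_a(e,b)$ when the automaton has a transition from $e$ to $e'$ on $(a,b)$. Let $G_1$ contain the pairs with $e$ accepting.

The second component of a solution of this system is a labelling of the required kind.

Conversely, suppose $f$ is given. Every suffix of a word labelled by $f$ belongs to $X$, so its final path uses only initial states. By uniqueness, the state at position $i$ depends only on $w^i$, and it is described in MSO. Pairing it with $f$ solves the system. Theorem 25 completes the proof. ∎

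In particular, the specification $X$ may be any PITL formula. We can decide whether there are PITL formulas $B_i$ over the inputs for which $\Box\bigwedge_i(r_i\equiv B_i)\supset X$ is valid in infinite time.

## 9 Some Additional Features

The linear-time μ-calculus [2, 19] extends the logic of $\bigcirc$ with least and greatest fixpoints. Over infinite time it effectively defines exactly the ω-regular properties.

A *parameter* is a variable which substitutions must leave fixed. A *unifier* of $X$ is a substitution making it valid. A unifier is *most general* if every unifier is, up to equivalence, an instance of it. A rule $X/X'$ is *admissible* if every unifier of $X$ also unifies $X'$.

**Theorem 28.** *In the linear-time μ-calculus with parameters, unifiability and admissibility are decidable. Every unifiable formula has a most general unifier, which can be computed.*

*Proof.* Treat the parameters of the formula or rule as inputs and its other free variables as unknowns. Any additional variables used by a unifier can be replaced by false. So unifiability is the problem decided in Theorem 27.

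Suppose $X$ has a solution $f$, and take the transition system from that theorem's proof. Call a word over $\Sigma\times\Gamma$ *safe* if all pairs $(e_i,b_i)$ along its final path are safe states.

Every word produced by a unifier is safe. Indeed, suffixes of such words are again produced by the unifier. Their first states form a closed set, since any input letter can be prefixed.

Define a substitution $\theta_0$ by the following definable labelling of words over $\Sigma\times\Gamma$.

- If the word has a safe suffix, keep the $\Gamma$-components on the longest one and continue backwards by default successors.
- Otherwise apply $f$ to the inputs.

Both cases produce fair runs, so $\theta_0$ is a unifier. It leaves safe words unchanged. Hence $\theta(\theta_0(r))$ is equivalent to $\theta(r)$ for every unifier $\theta$ and unknown $r$. So $\theta_0$ is most general.

Finally, $X/X'$ is admissible iff $X$ is not unifiable or $\theta_0(X')$ is valid. ∎

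## 10 Discussion

The analysis in [14] reduces satisfiability in infinite time to the existence of a suitable finite interval. Theorem 9 gives a corresponding reduction for definability. A finite ordered family of strategies must behave correctly on all finite intervals.

The dual Ramsey theorem serves only to restrict Adam's strategies, and its numerical bounds do not enter the algorithm. Lemma 21 holds for every set of bad lists. It therefore also applies to games whose reachability objective depends only on the set of occupied places.

We have not determined the exact complexity of the problem, and the space bounds concern the decision rather than the size of a solution. Our solutions may also count modulo a number, as formula (1) shows they sometimes must. The results make no claim about solutions required to lie in PTL itself.
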